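# Sharp Test Error Rates for Convex Bilevel Optimization with Consistent Data Applied to Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** In convex bilevel learning, the inner problem fits the training data and the outer function selects one of the fits. This selection is said to improve prediction. We determine by how much, in the worst case, for convex losses that have a common zero in the unit ball of $\mathbb R^d$. With $n\ge2d$ independent examples, the expected test loss of the worst inner solution in the ball has order $d/n$. We prove that for the minimum-norm inner solution the order is exactly $\sqrt d/n$ for smooth losses and $d^{3/4}/n$ for Lipschitz losses, and that no strictly convex outer function achieves a better order. We also find the dependence on the confidence level and show that a small $\ell_1$ term in the inner problem can cancel the gain. The main tool is a sharp bound on how much the distribution of the solution changes when one example is added. The results are applied to classification with set-valued inputs.

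**Keywords:** classification problems; convex bilevel optimization; generalization; random convex programs

**MSC:** 90C25; 90C15; 68Q32

## 1. Introduction

Many learning problems have more than one solution that fits the training data, and these solutions may behave very differently on new data. Convex bilevel optimization chooses among them by solving

$$\min_{x\in S_*}\omega(x),\tag{1}$$

where $\omega:\mathbb R^d\to\mathbb R$ is strongly convex and $S_*$ is the solution set of the inner problem

$$\min_{x\in\mathbb R^d}\{f(x)+g(x)\}.\tag{2}$$

In 2017, Sabach and Shtern [1] solved this problem by a viscosity method. In 2023, Janngam et al. [2] introduced an inertial viscosity algorithm for common fixed points, derived a bilevel method from it and used that method to train classifiers. Accelerated rates were later obtained in [3,4]. The motivation given in [2] is that Equations (1) and (2) together can predict more accurately than Equation (2) alone. The theorems in [1–4] concern the computation of the solution and do not address this claim.

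We study the claim in the statistical version of the common-fixed-point setting. The function $f$ is the average of $n$ independent nonnegative convex losses, and $g$ is the indicator function of the unit ball. The data are *consistent*, meaning that some unknown point of the ball has zero loss on every example.

In 2005, Calafiore and Campi [5] showed that the solution of a convex program with $n$ random constraints violates a new constraint with probability at most $d/(n+1)$. In 2008, Campi and Garatti [6] found the exact tail bound for this probability and the programs that attain it; see also [7,8]. These results bound the expected test loss of the bilevel solution by $O(d/n)$.

For the inner problem alone, Shalev-Shwartz et al. [9] showed that empirical minimizers can fail in high dimensions. In 2016, Feldman [10] proved a lower bound of order $d/n$ for the worst minimizer. In 2024, Carmon et al. [11] proved, without consistency, an upper bound of order $d/n+1/\sqrt n$ up to logarithms. Thus the known guarantees with and without the outer level have the same dependence on $d$.

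More is known about minimum-norm interpolation in linear models, either under distributional assumptions [12,13] or after summing over sample sizes [14]. For general convex losses and a prescribed sample size, we know of no earlier bound for the bilevel solution that improves on $O(d/n)$.

In this paper, we find the exact order. It is given in the middle row of Table 1, and it is the geometric mean of the other two rows. Those rows follow from standard arguments, which we include for comparison.

**Table 1.** Worst-case expected test loss for consistent data and $n\ge2d$, up to absolute constants.

| Method | Smooth losses | Lipschitz losses |
|---|---|---|
| Worst inner solution | $d/n$ | $d/n$ |
| **Bilevel solution with $\omega=\frac12\lVert\cdot\rVert^2$** | $\sqrt d/n$ | $d^{3/4}/n$ |
| Best learning rule | $1/n$ | $\sqrt d/n$ |

The lower bounds in the middle row hold for every strictly convex outer function. For small $\varepsilon$, minimum-norm selection reduces the number of examples needed for expected test loss $\varepsilon$ from order $d/\varepsilon$ to order $d+\sqrt d/\varepsilon$ for smooth losses and $d+d^{3/4}/\varepsilon$ for Lipschitz losses.

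The reason for the gain is the following. One new example may move the solution with probability about $d/n$, but it changes the *distribution* of the solution by only $O(\sqrt d/n)$ in total variation. Every move increases $\omega$ by at least a multiple of its squared length, so the moves must be short on average.

Section 2 contains definitions and two known lemmas. Section 3 develops the comparison of distributions and the upper bounds. Section 4 gives matching examples and the main theorems. Section 5 treats classification, and Section 6 concludes.

## 2. Preliminaries

Throughout, $\mathbb B$ is the closed Euclidean unit ball, $[n]=\{1,\dots,n\}$ and $\omega_0=\frac12\|\cdot\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants only. We write $\operatorname{Bin}(n,s)$ for a binomial random variable.

**Definition 1.** A *random convex constraint* is a family of closed convex sets $C_\zeta\subset\mathbb R^d$, indexed by a random element $\zeta$, such that $\operatorname{dist}(x,C_\zeta)$ is measurable for every $x$. It is *consistent* if some point $x^*$ belongs to every $C_\zeta$. For independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta$, put

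$$\Gamma_n=\bigcap_{i=1}^nC_{\zeta_i},\qquad \breve a_n=\operatorname*{argmin}_{\Gamma_n}\omega,\qquad D_n=\operatorname{dist}(\breve a_n,C_{\zeta_{n+1}}),\qquad v(x)=\mathbb P(x\notin C_\zeta).$$

All minimizers and optimal values used below are measurable by the standard results in [15] (Chapter 14).

**Definition 2.** For $p\in\{1,2\}$, a *problem of class* $\mathcal P_p(d)$ is a random convex loss $f_\zeta:\mathbb R^d\to[0,\infty)$, measurable in $\zeta$, such that:

1. there is $x^*\in\mathbb B$ with $f_\zeta(x^*)=0$ for all $\zeta$;
2. each $f_\zeta$ is 1-Lipschitz if $p=1$ and has a 1-Lipschitz gradient if $p=2$.

Its *test loss* is $\mathcal L(x)=\mathbb E f_\zeta(x)$, and its constraint is $C_\zeta=\{x\in\mathbb B:f_\zeta(x)=0\}$.

If $f=\frac1n\sum_{i\le n}f_{\zeta_i}$ and $g$ is the indicator function of $\mathbb B$, then $S_*=\Gamma_n$ and $\breve a_n$ solves Equation (1). The Lipschitz condition for $p=1$ and the descent lemma for $p=2$ give

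$$f_\zeta(x)\le\tfrac1p\operatorname{dist}(x,C_\zeta)^p.\tag{3}$$

Conversely, for every consistent constraint with $C_\zeta\subset\mathbb B$, the right-hand side of Equation (3) is a problem of class $\mathcal P_p(d)$. We call it the *distance loss*.

**Definition 3.** With suprema taken over $\mathcal P_p(d)$, set

$$\mathrm{Inn}_p(n,d)=\sup\mathbb E\max_{x\in\Gamma_n}\mathcal L(x),\qquad \mathrm{Bil}_p(n,d;\omega)=\sup\mathbb E\mathcal L(\breve a_n),\qquad \mathrm{Opt}_p(n,d)=\inf_{\hat x}\sup\mathbb E\mathcal L(\hat x).$$

The infimum is over all learning rules $\hat x$, possibly randomized, that see only $f_{\zeta_1},\dots,f_{\zeta_n}$.

**Lemma 1** ([5])**.** *Let $\omega$ be strongly convex.*

1. *If finitely many closed convex sets in $\mathbb R^d$ have a common point, then at most $d$ of them suffice to determine the minimizer of $\omega$ over their intersection.*
2. *For a consistent constraint, $\mathbb P(D_n>0)\le d/(n+1)$.*

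**Proof.** Let $\bar x$ be the minimizer. The given sets and the convex set $\{\omega<\omega(\bar x)\}$ have empty intersection. By Helly's theorem, so do at most $d+1$ of them, and the last set must be among these. This proves the first statement.

It follows that, among $n+1$ constraints, at most $d$ change the minimizer when removed singly. If $D_n>0$, the last constraint is one of them. Exchangeability gives the second statement. $\square$

The next lemma is a form of the Gilbert–Varshamov bound.

**Lemma 2.** *For every $J\ge1$, there are unit vectors $u_I\in\mathbb R^{24J}$, indexed by $I\subset[2J]$, with nonnegative entries and equal $\ell_1$ norms, such that $\langle u_I,u_{I'}\rangle\le3/4$ whenever $I\ne I'$.*

**Proof.** By Hoeffding's inequality, the fraction of words in $\{0,1\}^{12J}$ that agree with a given word in more than three quarters of the positions is at most $e^{-3J/2}<4^{-J}$. We can therefore choose greedily $4^J$ words $b$, any two of which agree in at most three quarters of the positions. Take the vectors $(b,\mathbf 1-b)/\sqrt{12J}$. $\square$

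## 3. Proposed Method

Our method is to compare the distributions of the bilevel solution at different sample sizes. For $n\ge d$, let

$$\beta_n(s)=d\binom nd s^{d-1}(1-s)^{n-d},\qquad 0\le s\le1.$$

This is the density of the $d$-th smallest of $n$ independent uniform variables. The following theorem shows that the sample size affects the distribution of $\breve a_n$ only through this density.

**Theorem 1.** *Let the constraint be consistent and let $\omega$ be strongly convex. There is a random pair $(Y,V)\in\mathbb R^d\times[0,1]$, not depending on $n$, such that $V$ has density $\beta_d$, $v(Y)\le V$ almost surely, and*

$$\mathbb E\,h(\breve a_n)=\int_0^1\mathbb E[h(Y)\mid V=s]\,\beta_n(s)\,\mathrm ds\tag{4}$$

*for every $n\ge d$ and every bounded Borel function $h$.*

The devices in the proof (perturbing the constraints, padding a basis and identifying moments) come from [6–8], where they serve to estimate violations. Here we use them to describe the solution itself.

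**Proof.** *Step 1: removing ties.* Fix $\eta>0$. Let $\rho_i,t_i$ be uniform on $(0,1)$, independent of each other and of the data, and put

$$C_i^\eta=\{x:\operatorname{dist}(x,C_{\zeta_i})\le\eta\rho_i\}.$$

For a finite index set $I$, let $x_I$ minimize $\omega$ over $\bigcap_{i\in I}C_i^\eta$, and let $\phi(I)=\omega(x_I)$. If $J\subset I$, then $\phi(J)\le\phi(I)$, and uniqueness of minimizers gives

$$\phi(J)=\phi(I)\iff x_J=x_I\iff x_J\in C_i^\eta\ \text{ for all }i\in I\setminus J.\tag{5}$$

Call $B$ *minimal* if $\phi(B\setminus\{i\})<\phi(B)$ for all $i\in B$. Every $I$ contains a minimal set with value $\phi(I)$. By Lemma 1, minimal sets have at most $d$ elements.

We claim that, almost surely, distinct minimal sets have distinct values. Fix $B\ne B'$, say with $i\in B\setminus B'$, and fix all variables except $\rho_i$. As a function of $\rho_i\in(0,\infty)$, the value $\phi(B)$ is convex and nonincreasing, and it equals $\phi(B\setminus\{i\})$ for large $\rho_i$. Hence it takes each value above $\phi(B\setminus\{i\})$ at most once. Since $\phi(B')$ does not depend on $\rho_i$, Fubini's theorem proves the claim.

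Thus, almost surely, each $I$ contains a unique minimal set $B(I)$ with value $\phi(I)$.

*Step 2: an identity for the perturbed problem.* For $|I|\ge d$, let $\widetilde B(I)$ consist of $B(I)$ and the $d-|B(I)|$ indices of $I\setminus B(I)$ with the smallest $t_i$. For $|J|=d$, put $t_J=\max\{t_i:i\in J\setminus B(J)\}$, with $\max\varnothing=0$. Almost surely, for $J\subset I$ with $|J|=d$,

$$\widetilde B(I)=J\iff x_J\in C_i^\eta\ \text{ and }\ t_i>t_J\ \text{ for all }i\in I\setminus J.\tag{6}$$

Indeed, either side implies the three conditions in Equation (5), and hence $B(I)=B(J)$ by uniqueness. Given this equality, both sides say that $J\setminus B(J)$ carries the smallest values of $t_i$ in $I\setminus B(I)$.

Let $Y_\eta=x_{[d]}$. Let $1-V_\eta$ be the conditional probability, given all variables with indices in $[d]$, that $Y_\eta\in C_{d+1}^\eta$ and $t_{d+1}>t_{[d]}$. The events $\{\widetilde B([n])=J\}$ partition the probability space up to a null set, and $x_{[n]}=x_J$ on each of them. By symmetry, independence and Equation (6),

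$$\mathbb E\,h(x_{[n]})=\binom nd\mathbb E\big[h(Y_\eta)(1-V_\eta)^{n-d}\big],\qquad n\ge d.\tag{7}$$

*Step 3: passing to the limit.* As $\eta\to0$, the points $x_{[n]}$ stay in the compact set $\{\omega\le\omega(\breve a_n)\}$, and their cluster points lie in $\Gamma_n$. Hence $x_{[n]}\to\breve a_n$.

The pairs $(Y_\eta,V_\eta)$ lie in the compact set $\{\omega\le\omega(x^*)\}\times[0,1]$. Along some sequence $\eta\to0$, they converge in distribution to a pair $(Y,V)$. From Equation (7), we obtain

$$\mathbb E\,h(\breve a_n)=\binom nd\mathbb E\big[h(Y)(1-V)^{n-d}\big]\tag{8}$$

for bounded continuous $h$. Both sides are integrals against finite measures, so Equation (8) holds for bounded Borel $h$.

Taking $h=1$ gives

$$\mathbb E(1-V)^m=\binom{m+d}{d}^{-1}=\int_0^1(1-s)^m\beta_d(s)\,\mathrm ds\qquad\text{for all }m\ge0.$$

A distribution on $[0,1]$ is determined by its moments, so $V$ has density $\beta_d$. Conditioning on $V$ in Equation (8) now gives Equation (4).

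Finally, let $v_\gamma(y)=\mathbb P(\operatorname{dist}(y,C_\zeta)>\gamma)$ for $\gamma>0$. This function is lower semicontinuous by Fatou's lemma, so $\{(y,s):v_\gamma(y)\le s\}$ is closed. It contains $(Y_\eta,V_\eta)$ almost surely when $\eta\le\gamma$, and therefore contains $(Y,V)$ almost surely. Letting $\gamma\downarrow0$ gives $v(Y)\le V$. $\square$

For $n\ge d$, define

$$\tau_{n,d}=\binom n{d-1}\Big(\frac d{n+1}\Big)^d\Big(1-\frac d{n+1}\Big)^{n+1-d}.$$

Recall that $k!=\sqrt{2\pi k}\,(k/e)^ke^{r_k}$ with $r_k$ positive and decreasing. Since $\binom n{d-1}=\frac d{n+1}\binom{n+1}d$, this gives

$$\tau_{n,d}\le\sqrt{\frac{d}{2\pi(n+1)(n+1-d)}},\qquad\text{and hence}\qquad \tau_{n,d}\le\frac{\sqrt d}{\sqrt\pi\,n}\quad\text{for }n\ge2d.\tag{9}$$

**Corollary 1.** *Under the assumptions of Theorem 1, for $n\ge d$ and every Borel function $h:\mathbb R^d\to[0,1]$,*

$$|\mathbb E\,h(\breve a_{n+1})-\mathbb E\,h(\breve a_n)|\le\tau_{n,d}.$$

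*For every $n\ge d$, equality holds in some example.*

**Proof.** By Equation (4), the left-hand side is at most $\int_0^1(\beta_{n+1}-\beta_n)_+$. Direct differentiation gives

$$\beta_{n+1}(s)-\beta_n(s)=\frac{\mathrm d}{\mathrm ds}\left[\binom n{d-1}s^d(1-s)^{n+1-d}\right].$$

The bracket increases from $0$ to $\tau_{n,d}$ on $[0,d/(n+1)]$ and then decreases. This proves the bound.

For equality, take $\omega=\omega_0$ and $x^*\ne0$. Let $C_\zeta$ be a uniformly oriented hyperplane through $x^*$ with probability $d/(n+1)$, and $\mathbb R^d$ otherwise. Almost surely, the solution equals $x^*$ exactly when at least $d$ hyperplanes have been drawn. The $d$-th hyperplane arrives at time $n+1$ with probability $\tau_{n,d}$. Take $h=\mathbf 1_{\{x^*\}}$. $\square$

The square root in Equation (9) parallels the inequality of O'Donnell and Servedio [16] for monotone functions computed by decision trees. Here the partition in Equation (6) plays the role of the tree.

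**Theorem 2.** *Let the constraint be consistent, let $\omega$ be $\sigma$-strongly convex, and put $R^2=2(\omega(x^*)-\min\omega)/\sigma$. Then $\mathbb E D_n^2\le R^2\tau_{n,d}$ for $n\ge d$. Moreover,*

$$\mathbb E D_n^p\le R^p\,\frac{d^{1-p/4}}n\qquad\text{for }n\ge2d,\ p\in\{1,2\}.\tag{10}$$

**Proof.** The point $\breve a_{n+1}$ belongs to both $C_{\zeta_{n+1}}$ and $\Gamma_n$, and $\breve a_n$ minimizes $\omega$ over $\Gamma_n$. Strong convexity gives

$$D_n^2\le\|\breve a_{n+1}-\breve a_n\|^2\le\frac2\sigma\big(\omega(\breve a_{n+1})-\omega(\breve a_n)\big).\tag{11}$$

Both values of $\omega$ lie in $[\min\omega,\omega(x^*)]$. Apply Corollary 1 to $\omega$, truncated to this interval and rescaled. We obtain $\mathbb ED_n^2\le R^2\tau_{n,d}$, and Equation (9) gives the case $p=2$. The case $p=1$ follows from Lemma 1 and

$$(\mathbb ED_n)^2\le\mathbb P(D_n>0)\,\mathbb ED_n^2.\qquad\square$$

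Equation (11) can also be summed over $n$, as is done for linear interpolation in [14]. This leads to the following rule, which attains the last row of Table 1.

> **Algorithm 1.** Bilevel selection with a random sample size
>
> **Step 1.** Draw $\nu$ uniformly from $\{\lceil n/2\rceil,\dots,n\}$, independently of the data.
>
> **Step 2.** Return $\breve a_\nu$ for the outer function $\omega_0$.

**Proposition 1.** *Let $k=\min\{d,n\}$. On $\mathcal P_p(d)$, Algorithm 1 has expected test loss at most $2k^{1-p/2}/n$, and $\mathrm{Opt}_p(n,d)\ge k^{1-p/2}/(8n)$.*

**Proof.** By Equation (11), $\sum_{m\ge1}D_m^2\le\|x^*\|^2\le1$. Hence $\mathbb ED_\nu^2\le2/n$. Lemma 1 gives $\mathbb P(D_\nu>0)\le2k/n$. The upper bound follows from the Cauchy–Schwarz inequality and Equation (3).

For the lower bound, choose $x^*$ uniformly from $\{\pm k^{-1/2}\}^k\times\{0\}^{d-k}$. For each $j\le k$, let the loss be $|x_j-x_j^*|^p/p$ with probability $1/(2n)$, and let it be zero with the remaining probability. Coordinate $j$ is unobserved with probability at least $1/2$. On that event, its sign is independent of the output $\hat x$, so the conditional mean of $|\hat x_j-x_j^*|^p$ is at least $k^{-p/2}$. Summing over $j$ gives expected test loss at least $k^{1-p/2}/(4pn)$, averaged over $x^*$. $\square$

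For smooth losses, the rate $1/n$ is known to be attainable by other methods [17]. For Lipschitz losses, the rate $\sqrt d/n$ follows up to a logarithm from results on chasing nested convex bodies [18].

## 4. Worst-Case Examples and Exact Rates

We now construct examples for an arbitrary outer function. They combine the packing idea of Feldman [10] with the squared polynomials familiar from neighborly polytopes. The polynomials make the feasible set record exactly which examples have been drawn.

**Proposition 2.** *Let $\omega:\mathbb R^d\to\mathbb R$ be strictly convex, let $1\le W\le J\le d/28$ be integers, and let $\vartheta\in(0,1]$. There is a consistent constraint, consisting of finitely many polytopes in $\mathbb B$, such that, for every $n$, with probability at least $\frac12\mathbb P(J-W<\operatorname{Bin}(n,\vartheta)\le J)$ over the training sample,*

$$\mathbb P_\zeta\Big(\operatorname{dist}(\breve a_n,C_\zeta)\ge\frac1{128\sqrt W}\Big)\ge\frac\vartheta2.\tag{12}$$

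**Proof.** *Step 1: directions adapted to $\omega$.* Put $r=1/(8\sqrt W)$, $c_0=0$ and $E_0=\mathbb R^d$. For $k=1,\dots,W$, choose $e_k$ to maximize $\omega(c_{k-1}+re)$ over unit vectors $e\in E_{k-1}$. Call the maximum $m_k$, and set

$$c_k=c_{k-1}+8re_k,\qquad E_k=E_{k-1}\cap e_k^\perp.$$

The convex set $L_k=\{y\in E_{k-1}:\omega(c_{k-1}+y)\le m_k\}$ contains the ball of radius $r$ in $E_{k-1}$. It does not contain $te_k$ for $t>r$, since otherwise strict convexity would give $\omega(c_{k-1}+re_k)<m_k$. Thus $re_k$ is a boundary point of $L_k$ in $E_{k-1}$. A supporting hyperplane there also supports the ball, so

$$\langle y,e_k\rangle\le r\qquad\text{for all }y\in L_k.\tag{13}$$

*Step 2: the polytopes.* Since $\dim E_W\ge27J$, we may identify two orthogonal subspaces of $E_W$ with $\mathbb R^{24J}$ and with the space $\Pi$ of polynomials of degree at most $2J$. Place the vectors of Lemma 2 in the first subspace.

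Divide $\Omega=[2J^3]$ into $2J$ color classes of equal size. For $B\subset\Omega$, let $I(B)\subset[2J]$ be its set of colors. If $|B|=J-W+k$ with $1\le k\le W$, define

$$x_B=c_{k-1}+\frac r2u_{I(B)}+w_B,\qquad w_B(t)=\epsilon\prod_{z\in B}(t-z)^2\in\Pi,$$

where $\epsilon>0$ is small enough that all $\|w_B\|\le r/2$. Put $x^*=c_W$. Then $\|x^*\|=1$ and $\|x_B\|^2\le64r^2(W-1)+r^2\le1$.

Let $C_0$ be the convex hull of $x^*$ and all the points $x_B$. For $z\in\Omega$, let $\ell_z(x)$ be the value at $z$ of the $\Pi$-component of $x$, and put $C_z=\{x\in C_0:\ell_z(x)=0\}$. The linear functional $\ell_z$ is nonnegative at all the generating points. It vanishes at $x^*$, and it vanishes at $x_B$ exactly when $z\in B$. Therefore, for $A\subset\Omega$,

$$C_0\cap\bigcap_{z\in A}C_z=\operatorname{conv}\big(\{x^*\}\cup\{x_B:B\supset A\}\big).\tag{14}$$

Let $\zeta$ be uniform on $\Omega$ with probability $\vartheta$, and let $\zeta=0$ otherwise.

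*Step 3: locating the solution.* Suppose that the nonzero training draws are distinct and that their number lies in $(J-W,J]$. This event has at least the stated probability, because $\binom J2/|\Omega|<1/2$. Let $A$ be the set of these draws, with $|A|=J-W+k$.

By Equation (14), $\breve a_n=\mu x_A+(1-\mu)x'$, where $\mu\in[0,1]$ and $x'$ is a convex combination of $x^*$ and points $x_B$ with $B\supsetneq A$. All these points lie in $c_k+E_k$. Hence

$$\breve a_n-c_{k-1}\in E_{k-1},\qquad\langle\breve a_n-c_{k-1},e_k\rangle=8r(1-\mu).$$

Also, $x_A-c_{k-1}$ lies in the ball of radius $r$ in $E_{k-1}$, so $\omega(\breve a_n)\le\omega(x_A)\le m_k$. Equation (13) now gives $\mu\ge7/8$. Since the vectors $u_I$ have nonnegative entries,

$$\langle\breve a_n,u_{I(A)}\rangle\ge\frac{7r}{16}.\tag{15}$$

If the color of $z$ is not in a set $I$, then $I(B)\ne I$ for every $B\ni z$. By Equation (14) and Lemma 2,

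$$0\le\langle x,u_I\rangle\le\frac{6r}{16}\qquad\text{for all }x\in C_z.\tag{16}$$

Thus $\operatorname{dist}(\breve a_n,C_z)\ge r/16$ whenever the color of $z$ is not in $I(A)$. Since $|A|\le J$, at least half of the colors have this property. $\square$

We record one choice of parameters. Let $d\ge224$ and $n\ge d/28$, and put

$$q=\lfloor\sqrt{d/224}\rfloor\asymp\sqrt d,\qquad\vartheta=4q^2/n\le1.$$

By Chebyshev's inequality, $\operatorname{Bin}(n,\vartheta)$ lies in $(4q^2-4q,4q^2+4q]$ with probability at least $3/4$. For an integer $1\le W\le8q$, this interval is covered by at most $16q/W$ of its subintervals $(J-W,J]$ with $J$ an integer. Each satisfies $W\le J\le8q^2\le d/28$, and one has probability at least $3W/(64q)$. Proposition 2 then gives a constraint for which

$$\mathbb P_\zeta\Big(\operatorname{dist}(\breve a_n,C_\zeta)\ge\frac1{128\sqrt W}\Big)\ge\frac{2q^2}n\quad\text{with probability at least }\frac W{43q}.\tag{17}$$

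Together with Theorem 2, this yields our main result.

**Theorem 3.** *Let $p\in\{1,2\}$. For every strictly convex $\omega:\mathbb R^d\to\mathbb R$, which may depend on $n$,*

$$\mathrm{Bil}_p(n,d;\omega)\gtrsim\begin{cases}1,&n\le d/28,\\ d^{1-p/4}/n,&n>d/28.\end{cases}$$

*For the minimum-norm solution,*

$$\mathrm{Bil}_p(n,d;\omega_0)\asymp\frac{d^{1-p/4}}n\qquad\text{for all }n\ge2d.$$

*Consequently, for $\varepsilon$ below an absolute constant, the least $N$ such that $\mathrm{Bil}_p(n,d;\omega_0)\le\varepsilon$ for all $n\ge N$ satisfies $N\asymp d+d^{1-p/4}/\varepsilon$.*

**Proof.** The upper bound follows from Equations (3) and (10), with $R=\|x^*\|\le1$.

If $n\le d/28$, apply Proposition 2 with $J=n$, $W=1$ and $\vartheta=1$, and use the distance loss. If $n>d/28$ and $d\ge224$, use the distance loss in Equation (17) with $W=8q$. This gives

$$\mathbb E\mathcal L(\breve a_n)\gtrsim\frac{q^2}n\,q^{-p/2}\asymp\frac{d^{1-p/4}}n.$$

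If $d<224$, the bound $1/(8n)$ from Proposition 1 suffices.

For small $\varepsilon$, the first lower bound forces $N>d/28$. The second, applied at $n=N$, then gives $N\gtrsim d^{1-p/4}/\varepsilon$. The upper bound gives the reverse estimate for $N$. $\square$

The next theorem describes the test loss at a prescribed confidence level. It shows that the order $d/n$ returns when the failure probability falls to $d^{-1/2}$.

**Theorem 4.** *Let $p\in\{1,2\}$, $0<\delta\le1/8$ and $n\ge2d+\log(1/\delta)$. Put*

$$\Psi=\frac1n\Big(d\min\{1,(\delta\sqrt d)^{-p/2}\}+\log\frac1\delta\Big).$$

*For $\omega=\omega_0$ and every problem in $\mathcal P_p(d)$, we have $\mathcal L(\breve a_n)\lesssim\Psi$ with probability at least $1-\delta$. For every strictly convex $\omega$, some problem in $\mathcal P_p(d)$ has $\mathcal L(\breve a_n)\gtrsim\Psi$ with probability greater than $\delta$.*

**Proof.** Since $v(Y)\le V$, Theorem 1 recovers the tail bound of [6]:

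$$\mathbb P(v(\breve a_n)>s)\le\int_s^1\beta_n=\mathbb P(\operatorname{Bin}(n,s)<d)\le2^d(1-s/2)^n,\qquad 0\le s\le1.$$

Let $\Delta(x)=\mathbb E\operatorname{dist}(x,C_\zeta)^2$. By this bound, Theorem 2 and Markov's inequality, with probability at least $1-\delta$ we have both

$$v(\breve a_n)\lesssim\frac{d+\log(1/\delta)}n\qquad\text{and}\qquad\Delta(\breve a_n)\le\frac{2\sqrt d}{\delta n}.$$

On $\mathbb B$, Equation (3) gives $\mathcal L\le2v$ and $\mathcal L\le v^{1-p/2}\Delta^{p/2}$. Use the first inequality when $\delta\sqrt d\le1$. Otherwise, $\log(1/\delta)\le d$, and the second inequality gives the claim.

For the lower bound, it suffices to obtain each term of $\Psi$ separately. Let $\bar x$ minimize $\omega$ on $\mathbb B$, and choose $b\in\{\pm1\}$ with $|\bar x_1-b|\ge1$. Let the loss be $|x_1-b|^p/p$ with probability $s=\log(1/\delta)/(4n)\le1/4$, and zero otherwise. All training losses vanish with probability $(1-s)^n\ge e^{-2sn}>\delta$. In that case, $\breve a_n=\bar x$ and $\mathcal L(\breve a_n)\ge s/2$.

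If $d<224$, this proves the lower bound. Otherwise, apply Equation (17) with $W=\lfloor43q\delta\rfloor+1\le8q$. With probability greater than $\delta$, the distance loss satisfies

$$\mathcal L(\breve a_n)\gtrsim\frac dnW^{-p/2}\gtrsim\frac dn\min\{1,(\delta\sqrt d)^{-p/2}\}.\qquad\square$$

We finally consider the inner problem alone, and the inner problem with the $\ell_1$ term used in [2]. The example is a variant of the one in [10]. Other examples in which every empirical minimizer fails appear in [9,19].

**Proposition 3.** *For $p\in\{1,2\}$, we have $\mathrm{Inn}_p(n,d)\asymp\min\{1,d/n\}$. Moreover, for $d\ge28$ and every $n$, there are a problem in $\mathcal P_p(d)$ and $\lambda_0>0$ such that, for $0<\lambda<\lambda_0$, the set $S_\lambda$ of minimizers of $f+\lambda\|\cdot\|_1$ satisfies*

$$\mathbb E\min_{x\in S_\lambda}\mathcal L(x)\gtrsim\min\{1,d/n\}.$$

**Proof.** For $j\ge1$, take a $2^{-j}$-net of $\mathbb B$ with at most $(3\cdot2^j)^d$ points. Let $Z_j$ be the largest value of $\mathbb P_\zeta(\operatorname{dist}(y,C_\zeta)>2^{-j})$ among the net points $y$ that are within $2^{-j}$ of every training constraint. A union bound gives $\mathbb P(Z_j>t)\le(3\cdot2^j)^de^{-nt}$, and hence $\mathbb EZ_j\lesssim jd/n$.

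Every $x\in\Gamma_n$ is within $2^{-j}$ of such a net point, so $\mathbb P_\zeta(\operatorname{dist}(x,C_\zeta)>2^{1-j})\le Z_j$. Since distances in $\mathbb B$ are at most $2$,

$$\mathcal L(x)\le\mathbb E_\zeta\operatorname{dist}(x,C_\zeta)\le\sum_{j\ge1}2^{1-j}Z_j.$$

Taking expectations, and noting that $Z_j\le1$, proves the upper bound.

For $d<28$, the lower bound follows from Proposition 1. Otherwise, put $J=\min\{n,\lfloor d/28\rfloor\}$ and

$$y_I=\frac1{\sqrt2}\Big(u_I,\frac{\mathbf 1_I}{\sqrt{2J}}\Big)\in\mathbb B,\qquad I\subset[2J],$$

with zeros in any remaining coordinates. Let $C_0=\operatorname{conv}\{y_I\}$ and $C_j=\operatorname{conv}\{y_I:j\in I\}$ for $j\in[2J]$. All these sets contain $y_{[2J]}$. Let $\zeta$ be uniform on $[2J]$ with probability $J/(2n)$ and zero otherwise, and use the distance loss.

Each $C_j$ is the face of $C_0$ on which the corresponding coordinate is maximal. Thus, if $I$ is the set of nonzero training draws, then $\Gamma_n=\operatorname{conv}\{y_{I'}:I'\supset I\}$. For $j\notin I$, Lemma 2 gives

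$$\langle y_I,(u_I,0)\rangle=\frac1{\sqrt2},\qquad0\le\langle x,(u_I,0)\rangle\le\frac3{4\sqrt2}\quad\text{for }x\in C_j.\tag{18}$$

By Markov's inequality, $|I|\le J$ with probability at least $1/2$. Hence $\mathbb E\mathcal L(y_I)\gtrsim J/n$, which proves the lower bound.

The $\ell_1$ norm is linear on $C_0$, and $\|y_{I'}\|_1$ increases strictly with $|I'|$. So $y_I$ is its unique minimizer on $\Gamma_n$. Every $x\in S_\lambda$ satisfies $\|x\|_1\le\|y_I\|_1$ and $f(x)\le\lambda\|y_I\|_1$. By compactness, $S_\lambda$ shrinks to $\{y_I\}$ as $\lambda\downarrow0$. There are only finitely many training samples and $\mathcal L$ is continuous, so the last statement follows. $\square$

## 5. Applications with Classification Problems

An extreme learning machine [20] sends each input through a fixed hidden layer to a feature vector $h\in\mathbb R^M$. For two classes, it predicts the sign of $\langle h,K\rangle$, and only the output weight $K\in\mathbb R^M$ is trained.

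We allow an example to be a pair $(U,t)$, where $t\in\{\pm1\}$ and $U$ is a finite nonempty set of feature vectors. For instance, $U$ may represent the possible completions of a record with missing entries. The weight $K$ *errs* on $(U,t)$ if $t\langle h,K\rangle\le0$ for some $h\in U$.

For a tolerance $\theta\in[0,1)$, consider the inner problem

$$\min_{K\in\mathbb R^M}\sum_{i=1}^n\sum_{h\in U_i}\big(|\langle h,K\rangle-t_i|-\theta\big)_+^2,\tag{19}$$

and let $\breve K_n$ be its minimum-norm solution. The objective is convex with a Lipschitz gradient, so the algorithms of [1,2] apply.

For ordinary single inputs, margin bounds avoid any power of $M$ [17]. The following bound is uniform in the size of $U$, and in that generality the factor $\sqrt M$ is necessary.

**Theorem 5.** *Let the examples be independent and identically distributed, and let $n\ge2M$. Suppose that $\|h\|\le\kappa$ and $|\langle h,K^*\rangle-t|\le\theta$ for a fixed $K^*$, all examples $(U,t)$ and all $h\in U$. Then*

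$$\mathbb P(\breve K_n\text{ errs on a new example})\le\frac{\kappa^2\|K^*\|^2}{(1-\theta)^2}\cdot\frac{\sqrt M}{\sqrt\pi\,n}.$$

*For $M\ge225$, $\theta=3/4$ and $\kappa=33$, with otherwise arbitrary feature vectors, there are two distributions satisfying these assumptions with $\|K^*\|\le\sqrt2$ such that:*

1. *for the first, $\breve K_n$ errs with probability $\gtrsim\sqrt M/n$;*
2. *for the second, a suitable solution of Equation (19), of norm at most $\sqrt2$, errs with probability $\gtrsim M/n$.*

**Proof.** The constraint of an example is $\{K:|\langle h,K\rangle-t|\le\theta\text{ for all }h\in U\}$. A weight that errs is at distance at least $(1-\theta)/\kappa$ from this set. The upper bound follows from Theorem 2, Equation (9) and Markov's inequality.

For the lower bounds, put $d=M-1$ and write $K=(K_0,x)$. We first encode a polytope $C\subset\mathbb B$ as an example with label $1$. The feature vectors $(1/4,0)$ and $(7/4,0)$ force $K_0=1$. Describe $C$ by finitely many inequalities $\langle a,x\rangle\le b$ with $\|a\|=1$ and $|b|\le1$, and include the vector $(1/4+b/2,-a/2)$ for each. Its output is

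$$\tfrac14+\tfrac12(b-\langle a,x\rangle).$$

This is at least $1/4$ exactly when the inequality holds, and it is at most $5/4$ on $C$. So the constraint of the example is $\{1\}\times C$.

For the first distribution, encode the polytopes behind Equation (17), with $\omega=\omega_0$ and $W=1$. Here $r=1/8$. To the example for $z\in\Omega$, add the vectors $(7/4,-32u_I)$ for all $I$ that omit the color of $z$. By Equation (16), their outputs on $\{1\}\times C_z$ lie in $[1/4,7/4]$, so the constraint is unchanged and $\breve K_n=(1,\breve a_n)$. On the event in Step 3 of Proposition 2, Equation (15) shows that $\breve K_n$ errs on every $z$ of an unseen color. The error probability is therefore at least $(2q^2/n)/(43q)\gtrsim\sqrt M/n$.

For the second distribution, encode the polytopes of Proposition 3. To the example for $j\in[2J]$, add the vectors $(7/4,-2\sqrt2\,(u_I,0))$ for all $I\not\ni j$. By Equation (18), the constraint is unchanged, and the inner solution $(1,y_I)$ errs on every unseen $j$. This has probability $\gtrsim M/n$. $\square$

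The classes in these examples can be balanced by replacing $(U,1)$ with $(-U,-1)$ with probability $1/2$. This changes neither the constraints nor the errors.

Corollary 1 also gives information about data that are not consistent.

**Corollary 2.** *For any random convex constraint in $\mathbb R^d$, let $N\le\infty$ be the first index with $\Gamma_N=\varnothing$. Then $\mathbb P(N=n+1)\le\tau_{n,d+1}$ for $n\ge d+1$. For each such $n$, equality holds in some example.*

**Proof.** Suppose first that all the sets lie in a fixed ball. Consider the closed convex cones

$$\widehat C_\zeta=\{0\}\cup\{(sx,s):x\in C_\zeta,\ s>0\}\subset\mathbb R^{d+1}.$$

They form a consistent constraint. The projection of $(0,1)$ onto the intersection of the first $n$ cones is $0$ exactly when $\Gamma_n=\varnothing$. Apply Corollary 1 in dimension $d+1$, with $\omega=\frac12\|\cdot-(0,1)\|^2$ and $h=\mathbf 1_{\{0\}}$. The general case follows by intersecting the sets with a ball and letting its radius tend to infinity.

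For equality, take an affine hyperplane with independent Gaussian coefficients with probability $(d+1)/(n+1)$, and $\mathbb R^d$ otherwise. Then $N$ is almost surely the arrival time of the $(d+1)$-th hyperplane. $\square$

In particular, take the sets $\{K:t\langle h,K\rangle\ge1\text{ for all }h\in U\}$. For any hidden layer, any data distribution and $n\ge2(M+1)$, one more example lowers the probability that perfect training accuracy is achievable by at most $\sqrt{M+1}/(\sqrt\pi\,n)$. This is the order of the slope in Cover's transition [21] near $n=2M$.

## 6. Conclusions

For consistent convex losses and $n\ge2d$, minimum-norm selection improves the worst-case expected test loss by a factor of order $\sqrt d$ for smooth losses and $d^{1/4}$ for Lipschitz losses. No strictly convex outer function achieves a larger factor. Randomizing the sample size gains the same factor again and reaches the optimal order. The gain from selection is lost at failure probabilities below $d^{-1/2}$, and a small $\ell_1$ term in the inner problem can cancel it.

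These results concern exact solutions, and the extremal distributions depend on $n$. They do not explain the numerical accuracies reported in [2], which were obtained from finitely many iterations with an $\ell_1$ term. The order of $\mathrm{Bil}_p(n,d;\omega_0)$ throughout the range $d/28<n<2d$ remains to be determined, as does the extension to viscosity selections whose contraction is not a gradient step.
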